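# Antisymmetry explains weighted volume conservation in stochastic games

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservation laws restrict the long-run behavior of learning agents. Geng et al. proved that actor–critic learning without exploration, in any finite discounted stochastic game, preserves a volume weighted by $\det(I-\gamma T)$, where $T$ is the transition matrix induced by the current policies. We give a short proof of their theorem in full generality. Each weighted action-value difference is a single determinant. Its derivatives with respect to the agent's own policy at the same state form an antisymmetric matrix, because exchanging two rows reverses the sign of a determinant. The Jacobian of the softmax map is symmetric, so the divergence vanishes. The same argument characterizes the choice maps for which the conservation law holds, and it gives an exact contraction rate when entropy is included in the critic.

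**Keywords:** stochastic games; actor–critic learning; volume preservation; replicator dynamics; multi-agent reinforcement learning

## 1 Introduction

Whether interacting learners settle at an equilibrium is a basic question in multi-agent reinforcement learning. Volume arguments address it for whole classes of games, since a flow that preserves volume cannot draw a neighborhood into a point. In normal-form games, volume preservation is nearly immediate, because the values of an agent's actions do not depend on its own policy. In stochastic games [1] they do, through future rewards.

Geng et al. [2] found that a conservation law survives this feedback. Without exploration, their actor–critic dynamics preserve the volume with density $w=\det(I-\gamma T)$ in log-ratio coordinates. Their proof is, to our knowledge, the only earlier one. It differentiates the Bellman equations and solves for the derivatives of the values using $(I-\gamma T)^{-1}$. It then differentiates $\log w$ by Jacobi's formula, and matches the two results through a covariance identity.

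We replace these computations with one column operation and one row exchange. The idea is to multiply by the weight before differentiating. The product of $w$ and an action-value difference is a determinant, and the agent's policy at a given state enters only one of its rows. No separate derivative of the values or of the weight is needed, and the only property of the softmax Jacobian that we use is its symmetry. The complete proof is in Appendix A.1.

## 2 Related Work

Volume preservation for the replicator dynamics goes back to Eshel and Akin [3]; see also Hofbauer [4]. Flokas et al. established it for follow-the-regularized-leader (FTRL) dynamics in all finite normal-form games [5]. Akin and Losert studied replicator dynamics with antisymmetric payoff matrices [6]. Boone and Piliouras showed that polymatrix replicator dynamics preserve volume when each agent's interaction with itself is antisymmetric [7, Theorem 2]. The cancellation at the end of our divergence computation is this known mechanism.

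These studies concern games with a single state. For stochastic games, it is classical that Cramer's rule expresses state values as ratios of determinants. Attia and Oliu-Barton used the multilinearity of these determinants to obtain a formula for the value of a zero-sum game [8], and Press and Dyson used a related representation for repeated games [9]. Our determinant identity is a case of Schur's formula for block determinants. What we add is the observation that this identity makes an agent's feedback on itself antisymmetric in every discounted stochastic game. The conservation theorem and the choice of weight are due to Geng et al. [2].

## 3 Model

### 3.1 Environment

There are $N$ agents, $K$ states, and $M\ge2$ actions, labeled $1,\dots,M$. The current state and the joint action determine the rewards and the distribution of the next state. All agents use the discount factor $\gamma\in[0,1)$. In state $s$, agent $i$ independently plays action $a$ with probability $X^i(s,a)$.

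Let $R^i(s,a)$ and $T^i(s,a,s')$ be agent $i$'s expected reward and the probability of moving to $s'$ when it plays $a$ in $s$. Both are averages over the co-players' actions, so neither depends on agent $i$'s own policy. The transition matrix $T$, which is the same for every $i$, and the reward column $R^i$ have entries

$$
T(s,s')=\sum_a X^i(s,a)\,T^i(s,a,s'),\qquad R^i(s)=\sum_a X^i(s,a)\,R^i(s,a). \tag{1}
$$

Since $\|\gamma T\|_\infty=\gamma<1$, the matrix $I-\gamma T$ is invertible. The state and action values are therefore determined by the Bellman equations

$$
(I-\gamma T)V^i=R^i,\qquad Q^i(s,a)=R^i(s,a)+\gamma\sum_{s'}T^i(s,a,s')V^i(s'). \tag{2}
$$

### 3.2 Learning dynamics

Interior policies are described by the $d=NK(M-1)$ log ratios $z^i(s,a)=\log[X^i(s,a)/X^i(s,M)]$, for $a<M$. The policy is recovered by the softmax map, which is a gradient:

$$
X^i(s,a)=\frac{\partial\psi}{\partial z_a}\bigl(z^i(s,\cdot)\bigr),\qquad \psi(z_1,\dots,z_{M-1})=\log\Bigl(1+\sum_{b<M}e^{z_b}\Bigr). \tag{3}
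$$

With a fast critic and exploration rate $\eta\ge0$, the actor–critic dynamics of [2] are

$$
\dot z=D(z)-\eta z,\qquad D^i(s,a)=Q^i(s,a)-Q^i(s,M). \tag{4}
$$

The values are rational functions of $X$ with no poles on the compact set of policies. Hence $D$ is smooth and bounded on $\mathbb R^d$, and Eq. (4) generates a flow of diffeomorphisms $\Phi_t$ defined for all times.

## 4 Results

### 4.1 Conservation without exploration

Our main contribution is a new proof of the following result.

**Theorem 1** (Geng et al. [2, Theorem 1]). *Let $\eta=0$, $0\le\gamma<1$, and $w(z)=\det(I-\gamma T(z))$. Then, in the coordinates $z$,*

$$
\operatorname{div}(wD)=0. \tag{5}
$$

*Moreover, every bounded measurable set $U_0\subset\mathbb R^d$ satisfies*

$$
\int_{\Phi_t(U_0)}w\,\mathrm dz=\int_{U_0}w\,\mathrm dz,\qquad t\ge0. \tag{6}
$$

The proof, in Appendix A.1, shows why this weight works. Fix an agent $i$ and a state $s$, and vary only the probabilities $X^i(s,\cdot)$. Then

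$$
wD^i(s,a)=c_a+\sum_{b<M}C_{ab}\,X^i(s,b),\qquad C_{ab}=-C_{ba}, \tag{7}
$$

where $c$ and $C$ depend only on the policies held fixed. After multiplication by $w$, the agent's influence on its own action values is thus that of a zero-sum game played against itself.

As noted in [2], the theorem excludes asymptotically stable interior equilibria. Indeed, $w>0$, because $\det(I-\theta T)$ equals one at $\theta=0$ and has no zero for $\theta\in[0,1)$. An asymptotically stable equilibrium would attract a small ball uniformly and send its weighted volume to zero, contradicting Eq. (6).

The proof also identifies exactly which maps can replace the softmax.

**Proposition 1.** *Fix $N$, $M\ge2$, $K\ge2$, and $0<\gamma<1$. Replace Eq. (3) by $X^i(s,\cdot)=\sigma^{i,s}(z^i(s,\cdot))$, where each $\sigma^{i,s}$ is a $C^1$ map from $\mathbb R^{M-1}$ to the action simplex. Then Eq. (5) holds for all rewards and transition probabilities if and only if every Jacobian $(\partial\sigma^{i,s}_b/\partial z_a)_{a,b<M}$ is symmetric everywhere.*

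We prove this in Appendix A.2. The choice map of FTRL is the gradient of the convex conjugate of its regularizer, so the condition holds whenever that map is $C^1$.

### 4.2 Dissipation with exploration

For $\eta>0$, Eq. (5) gives $\operatorname{div}(w(D-\eta z))=-\eta\,(d+z\cdot\nabla\log w)\,w$. The local rate of change of weighted volume under Eq. (4) therefore depends on the policy in general.

The rate becomes constant if the critic also counts entropy as a reward, as in soft actor–critic learning [10]. This is a different system from Eq. (4) when $\eta>0$. Replace the entries of the column $R^i$ in Eq. (2) by $R^i(s)+\eta H(X^i(s,\cdot))$, where $H(p)=-\sum_a p_a\log p_a$. Keep the formula for $Q^i$ in terms of $V^i$, and let $D_\eta$ collect the resulting action-value differences.

**Proposition 2.** *Let $\eta\ge0$ and $0\le\gamma<1$. The field $F=D_\eta-\eta z$ satisfies $\operatorname{div}(wF)=-d\eta\,w$. Its flow $\Psi_t$ satisfies*

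$$
\int_{\Psi_t(U_0)}w\,\mathrm dz=e^{-d\eta t}\int_{U_0}w\,\mathrm dz \tag{8}
$$

*for every bounded measurable $U_0\subset\mathbb R^d$ and every $t\ge0$.*

The proof is in Appendix A.3. The result extends to stochastic games the constant dissipation rate known for Boltzmann Q-learning in normal-form games [11].

## 5 Example

With two actions, the antisymmetric matrix $C$ in Eq. (7) has size one and must vanish. Each component of $wD$ is then independent of its own coordinate.

We illustrate this with the Prisoner's Dilemma with environmental feedback studied in [2]. In state $\mathrm A$, a cooperator pays a cost $\kappa$ to give its co-player a benefit $\beta$, and the state persists only if both cooperate. State $\mathrm B$ pays nothing and returns to $\mathrm A$ with probability $q$. Let $x$ and $y$ be the agents' cooperation probabilities in $\mathrm A$, and take defection as the reference action. Solving Eq. (2) gives

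$$
w=(1-\gamma)(1+\gamma q-\gamma xy),\qquad
D^1(\mathrm A,\mathrm C)=-\kappa+\frac{\gamma y(\beta y-\kappa x)}{1+\gamma q-\gamma xy}.
$$

Both factors involve $x$, but their product does not:

$$
wD^1(\mathrm A,\mathrm C)=(1-\gamma)\bigl[\gamma\beta y^2-\kappa(1+\gamma q)\bigr].
$$

With three or more actions, $C$ can be nonzero, as in the game constructed in Appendix A.2.

## 6 Discussion

The conservation law rests on one feature of the Bellman equations. The row vector that compares an action with the reference action also describes how the equations change when that action becomes more probable. These vectors therefore occupy two rows of the same determinant, and antisymmetry follows. No assumption on the rewards or on the ergodicity of the chain is involved.

The argument does require that an agent's policy at one state enter only one Bellman equation, and that all agents share the matrix $I-\gamma T$. It does not cover policies tied across states, as under partial observation, or agents with different discount factors.

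## Appendix A: Proofs

### A.1 Proof of Theorem 1

Fix an agent $i$ and a state $s$, and hold all action distributions other than $X^i(s,\cdot)$ fixed. For $a<M$, write $x_a$, $z_a$, $D_a$ for $X^i(s,a)$, $z^i(s,a)$, $D^i(s,a)$, and substitute $X^i(s,M)=1-\sum_{a<M}x_a$. Define a $K\times(K+1)$ matrix $L$ and row vectors $v_a\in\mathbb R^{K+1}$ by

$$
L=\bigl(\,I-\gamma T\ \big|\ R^i\,\bigr),\qquad
v_a=\bigl(\,-\gamma[T^i(s,a,\cdot)-T^i(s,M,\cdot)]\ \big|\ R^i(s,a)-R^i(s,M)\,\bigr).
$$

The $v_a$ do not depend on $x$. By Eq. (1), row $s$ of $L$ is a constant row plus $\sum_{b<M}x_bv_b$, and its other rows are constant.

*A column operation.* We have

$$
wD_a=\det\begin{pmatrix}L\\ v_a\end{pmatrix}. \tag{A1}
$$

To see this, subtract from the last column the combination of the first $K$ columns with coefficients $V^i(s')$. By Eq. (2), the last column becomes $(0,\dots,0,D_a)^{\top}$. Expanding along it gives $D_a\det(I-\gamma T)$.

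*A row exchange.* The determinant in Eq. (A1) is linear in row $s$. Hence $C_{ab}:=\partial(wD_a)/\partial x_b$ is the same determinant with $v_b$ in row $s$ and $v_a$ in the last row. Exchanging these two rows gives $C_{ab}=-C_{ba}$. By the chain rule and Eq. (3),

$$
\sum_{a<M}\frac{\partial(wD_a)}{\partial z_a}
=\sum_{a,b<M}C_{ab}\,\frac{\partial x_b}{\partial z_a}
=\sum_{a,b<M}C_{ab}\,\frac{\partial^2\psi}{\partial z_a\,\partial z_b}=0, \tag{A2}
$$

because $C$ is antisymmetric and the Hessian is symmetric. Summing over $i$ and $s$ proves Eq. (5).

The passage to Eq. (6) is standard, and is the same as in [2]. By Liouville's formula, the Jacobian determinant $j_t=\det(\partial\Phi_t/\partial z)$ satisfies $\partial_tj_t=(\operatorname{div}D)(\Phi_t)\,j_t$ with $j_0=1$. Thus $j_t>0$, and

$$
\partial_t\bigl[w(\Phi_t)\,j_t\bigr]=\bigl(\operatorname{div}(wD)\bigr)(\Phi_t)\,j_t. \tag{A3}
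$$

The right-hand side is zero, so $w(\Phi_t)\,j_t=w$. Integrating over $U_0$ and changing variables gives Eq. (6). ∎

### A.2 Proof of Proposition 1

If the Jacobians are symmetric, then $\sum_{a,b}C_{ab}\,\partial x_b/\partial z_a$ in Eq. (A2) vanishes as before, and Eq. (5) follows.

For the converse, there is nothing to prove when $M=2$. Otherwise, fix $i$, $s$, distinct actions $a,b<M$, and a state $s^\circ\ne s$. Let every transition lead to $s^\circ$, except that the game stays in $s$ when agent $i$ plays $b$ there. Let every reward be zero, except that agent $i$ receives $1$ for playing $a$ in $s$. Then $w=(1-\gamma)(1-\gamma x_b)$ and $V^i(s)=x_a/(1-\gamma x_b)$, and all other state values are zero. All components of $wD$ vanish apart from

$$
wD_a=(1-\gamma)(1-\gamma x_b),\qquad wD_b=\gamma(1-\gamma)x_a .
$$

Hence $\operatorname{div}(wD)=\gamma(1-\gamma)\,(\partial x_a/\partial z_b-\partial x_b/\partial z_a)$, and Eq. (5) forces symmetry. ∎

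### A.3 Proof of Proposition 2

Use the notation of Appendix A.1, with the entropy terms added to the last column of $L$. Let $e=(0,\dots,0,1)$ and $\hat v_a=v_a-\eta z_ae$. Since $\partial H/\partial x_b=-z_b$, row $s$ of $L$ has derivative $\hat v_b$ with respect to $x_b$. The other rows are still constant. The same column operation, now with the entropy-augmented values, gives

$$
wF_a=\det\begin{pmatrix}L\\ \hat v_a\end{pmatrix}.
$$

Let $\hat C_{ab}$ be this determinant with row $s$ replaced by $\hat v_b$. A row exchange shows that $\hat C$ is antisymmetric. Differentiating the two rows that depend on $z_a$ gives

$$
\frac{\partial(wF_a)}{\partial z_a}
=\sum_{b<M}\hat C_{ab}\,\frac{\partial^2\psi}{\partial z_a\,\partial z_b}+\det\begin{pmatrix}L\\ -\eta e\end{pmatrix}.
$$

The first term sums to zero over $a$, and the second equals $-\eta w$. Summing over all $d$ coordinates gives $\operatorname{div}(wF)=-d\eta\,w$.

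The entropy is smooth and bounded as a function of $z$, so $D_\eta$ is too, and $\Psi_t$ exists for all times. Equation (A3), applied to $F$ and $\Psi_t$, yields $w(\Psi_t)\det(\partial\Psi_t/\partial z)=e^{-d\eta t}w$. Changing variables proves Eq. (8). ∎
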